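# Asymptotic Performance of Oja's Subspace Algorithm with Heavy-Tailed Inputs: The Critical Tail Index Is 8/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance theory of adaptive subspace algorithms was built by analogy with batch estimation. We show that for heavy-tailed inputs the analogy fails, to the advantage of the adaptive method. We study Oja's algorithm with exact orthonormalization. The inputs are independent, well-conditioned linear mixtures of $n$ i.i.d. sources, with a fixed subspace dimension and eigenvalue gap.

For sources of tail index $\alpha\in(2,4)$, the batch estimate from $o(n^{2/(\alpha-2)})$ samples is asymptotically orthogonal to the dominant subspace. Oja's algorithm, from a random start and without clipping, is consistent once the sample size is large compared with $n^\theta\log n$, where $\theta=\max\{1,(4-\alpha)/(2\alpha-4)\}$. When the subspace is spread over the sources, no deterministic gain sequence improves this exponent.

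For sources $\xi$ with a bounded density, we prove that the condition $s^{8/3}\Pr(|\xi|>s)\to0$ is necessary and sufficient for two steady-state laws. The first is the Gaussian value of the error in large dimension, for spread subspaces and step size $\tau/n$ with $\tau$ small. The second is the mean square error formula postulated by Delmas and Alberge, in fixed dimension with independent principal components.

## 1 Introduction

Adaptive subspace algorithms such as Oja's [2] are usually regarded as inexpensive substitutes for the eigendecomposition of the sample covariance matrix. Delmas and Alberge [1] made this comparison quantitative for Gaussian inputs. Using the approximation theory of [3], they computed limiting covariances and observed a close resemblance to those of batch estimation. To obtain a mean square error, they postulated that the moments converge together with the distributions, on the ground that this happens in the batch case. Two questions follow. For which inputs is their formula true? And is batch estimation the right guide to the answer?

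Later work has mostly aimed at matching the batch estimator. Finite-sample bounds are known under boundedness assumptions [4], [5], [6], [7] and for sub-Gaussian inputs [8], [9]. In large dimension, exact learning curves are known for spiked models with Gaussian noise [10], [12] or with finite higher-order moments [11]. To our knowledge, each of these analyses needs at least a fourth moment.

For the batch estimator this restriction is real. When dimension and sample size grow proportionally, the largest sample eigenvalue has its Gaussian limit in probability if and only if $s^4\Pr(|\xi|>s)\to0$ [13]. For heavier power tails it is governed by the largest entries of the data [14]. The standard remedy is to change the estimator by truncation, as in [15].

The purpose of this paper is to show that Oja's algorithm has a critical tail index of its own, equal to $8/3$, for well-conditioned mixtures of i.i.d. sources. Between $8/3$ and $4$, the unmodified algorithm needs polynomially fewer samples than the batch estimator. For independent principal components with a bounded density, the same index decides the postulate of [1].

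Two ideas are borrowed. The treatment of a random start through the transposed matrix product comes from [4]. The passage to exterior powers is classical and was applied to Oja's algorithm in [7]. Our analysis uses first moments of the matrix product, because its second moments are infinite.

Section 2 describes the algorithm and the input model. Section 3 states and discusses the four theorems, whose proofs are in the Appendices. Section 4 gives an example.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The symbols $\mathrm E$, $\Pr$ and $\mathrm{Tr}$ denote expectation, probability and trace, and $\mathrm E_t$ is expectation given the past up to time $t$. Positive constants $c,C$ may change from line to line. We set
$$h(s)=\min(s,s^2),\qquad s\ge0 .$$
Since $h(\sqrt{\cdot}\,)$ is concave, $h\big((\sum s_j^2)^{1/2}\big)\le\sum h(s_j)$. Also $h(Ks)\le K^2h(s)$ for $K\ge1$, so $h(s+s')\le2h(s)+2h(s')$.

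## 2 Review of the algorithm under study

### 2.1 General structure

Let $x_1,x_2,\dots$ be independent copies of a vector $x\in\mathbb R^n$. Let $R=\mathrm E\,xx^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Fix $r<n$, put $\Delta=\lambda_r-\lambda_{r+1}$, and let $P_*$ be the projector onto the span of $v_1,\dots,v_r$. The algorithm is
$$W_t=(I+\gamma x_tx_t^T)\,W_{t-1}S_t^{-1},\tag{2.1}$$
where $S_t$ orthonormalizes the $r$ columns. This is the basic recursion of [1, (2.1)–(2.2)] with equal gains. The SNL and SGA rules are its first-order truncations.

The projector $P_t=W_tW_t^T$ does not depend on the choice of $S_t$. Its range is the image of the range of $P_0$ under
$$G_t=g_t\cdots g_1,\qquad g_t=I+\gamma x_tx_t^T .$$
We measure the error by
$$D(P)=|P-P_*|^2\in[0,2r].$$
The value $2r$ means that the two subspaces are orthogonal.

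A *random start* is a uniformly distributed $P_0$, independent of the inputs. A *steady-state law* is any invariant probability law of the Markov chain $P_t$; one exists by compactness. The *batch estimate* $\hat P_N$ projects onto $r$ leading eigenvectors of $\hat R=N^{-1}\sum_{t\le N}x_tx_t^T$.

### 2.2 Input model

Except in Theorem 1, we assume that
$$x=B\boldsymbol\xi=\sum_{j=1}^n\xi_jb_j,\qquad L^{-1}\le\lambda_n\le\lambda_1\le L,\qquad\Delta\ge L^{-1}.\tag{2.2}$$
The sources $\xi_j$ are independent copies of a variable $\xi$ with mean $0$ and variance $1$. The square matrix $B$ is deterministic and $R=BB^T$. The law of $\xi$ and the numbers $r$ and $L$ do not depend on $n$. Constants may depend on them.

We call the subspace *spread* if $|v_i^Tb_j|\le Ln^{-1/2}$ for all $i\le r$ and all $j$. We say that the *principal components are independent* if $b_j=\sqrt{\lambda_j}\,v_j$ for all $j$.

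For $2<\alpha<4$ we use the tail conditions
$$(\mathrm U_\alpha)\quad\sup_{s>0}s^\alpha\Pr(|\xi|>s)<\infty,\qquad\qquad(\mathrm L_\alpha)\quad\liminf_{s\to\infty}s^\alpha\Pr(|\xi|>s)>0 .$$
The *tail index* is $\alpha$ when both hold. The critical condition is
$$(\mathrm T)\quad\lim_{s\to\infty}s^{8/3}\Pr(|\xi|>s)=0 .$$

## 3 Asymptotic performance analysis

### 3.1 A short review of known results

For Gaussian inputs, the formula postulated in [1, (3.61), (3.66)] is
$$\mathrm E\,D(P)=\gamma\,\mathrm{Tr}(C_P)+o(\gamma),\qquad\mathrm{Tr}(C_P)=\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}.\tag{3.1}$$

Our proofs use three published facts.

**(F1)** For $1<p\le2$, a martingale with $M_0=0$ and increments $\zeta_s=M_{s+1}-M_s$ satisfies $\mathrm E|M_t|^p\le2\sum_{s<t}\mathrm E|\zeta_s|^p$ [16]. By Lenglart's domination inequality [17], it also satisfies
$$\mathrm E|M_t|\le C_p\,\mathrm E\Big(\sum_{s<t}\mathrm E_s|\zeta_s|^p\Big)^{1/p}.$$

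**(F2)** For $p\ge1$ and a unit vector $a$, $\mathrm E|a^T\boldsymbol\xi|^{2p}\le C_p\,\mathrm E|\xi|^{2p}$. This follows from the Marcinkiewicz–Zygmund inequality.

**(F3)** If $\xi$ has a density bounded by $K$, the projection of $\boldsymbol\xi$ onto any $d$-dimensional subspace has a density bounded by $(CK)^d$ [18].

### 3.2 An error bound without fourth moments

The first result does not use the model (2.2).

**Theorem 1** *Suppose that $\Delta\ge L^{-1}$ and $\sup_{|w|=1}\mathrm E|w^Tx|^{2p}\le L$, where $L\ge1$ and $1<p\le2$. Put*
$$\varepsilon=\frac1\gamma\sup_{|w|=1}\mathrm E\,h\big(\gamma\,|x|\,|w^Tx|\big),\qquad\kappa=\gamma^{1-1/p}(1+\gamma t).\tag{3.2}$$
*There are $c,C$, depending only on $r,p,L$, with the following property. If $\varepsilon\le c$ and $0<\delta<1$, then from a random start*
$$D(P_t)\le C\delta^{-2}\big(\varepsilon+n^{r/2}e^{-c\gamma t}\big)$$
*with probability at least $1-C(\delta+\kappa)$.*

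Replacing $h(s)$ by $s^2$ turns $\varepsilon$ into $\gamma\|\mathrm E|x|^2xx^T\|$, which is essentially the variance term of [4]. The quantity $\varepsilon$ is never larger, and it is finite whenever the covariance is.

### 3.3 Number of samples

**Theorem 2** *Assume (2.2), let $2<\alpha<4$, and put*
$$\theta=\max\Big\{1,\frac{4-\alpha}{2\alpha-4}\Big\}.$$
*Let $n\to\infty$ and $N=N(n)\ge r$. The following limits hold in probability.*

*(a) Assume $(\mathrm U_\alpha)$ and $N/(n^\theta\log n)\to\infty$. With a random start and $\gamma=A\log N/N$, where $A$ is a large enough constant, $D(P_N)\to0$.*

*(b) Assume tail index $\alpha$, a spread subspace and $N=o(n^\theta)$. With a random start and any deterministic gains $\gamma_1,\dots,\gamma_N\ge0$ in (2.1), $D(P_N)\to2r$.*

*(c) Assume $(\mathrm L_\alpha)$ and $N=o(n^{2/(\alpha-2)})$. Then $D(\hat P_N)\to2r$.*

Note that $\theta<2/(\alpha-2)$ on the whole interval $(2,4)$, and that $\theta=1$ exactly when $\alpha\ge8/3$.

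### 3.4 Steady-state error

#### 3.4.1 Large dimension

**Theorem 3** *Assume (2.2), and let $\xi$ have a bounded density. There is $\tau_0>0$, depending only on $r$, $L$ and the law of $\xi$, such that the following holds. Fix $\tau\in(0,\tau_0]$, put $\gamma=\tau/n$, and let $P$ have a steady-state law.*

*(a) If (T) holds, then for every sequence of matrices $B$,*
$$D(P)-\frac{\gamma\,\mathrm{Tr}(C_P)}{1+\frac\gamma2\mathrm{Tr}(R)}\longrightarrow0\quad\text{in probability as }n\to\infty.\tag{3.3}$$

*(b) If (T) fails, then (3.3) fails for every sequence of matrices $B$ with spread subspaces.*

#### 3.4.2 Fixed dimension

**Theorem 4** *Fix $n$ and assume (2.2) with independent principal components. Let $\xi$ have a bounded density, and for each $\gamma$ let $P$ have a steady-state law. Then (3.1) holds as $\gamma\to0$ if and only if (T) holds.*

**Remark** Gaussian inputs with nonsingular covariance have independent principal components, so Theorem 4 proves the postulate of [1] for the projector of (2.1). Some restriction on $B$ is needed in fixed dimension, because for a general mixture the covariance of the field involves $\mathrm E\,\xi^4$.

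### 3.5 Analysis of the results

The following heuristic explains the exponent. The batch estimator *adds* an impulse to the covariance matrix, and an entry with $\xi_j^2\gg N$ creates a spurious leading eigenvector. The adaptive algorithm *multiplies* the corresponding coordinate of its estimate by about $\gamma\xi_j^2$. In Theorems 3 and 4 that coordinate is typically of order $\sqrt\gamma$, so the impulse matters only when $\xi_j^2$ reaches $\gamma^{-3/2}$. During the memory time $1/\gamma$, the expected number of such impulses is $n\gamma^{3\alpha/4-1}$. This is negligible against the Gaussian error $n\gamma$ exactly when $\alpha>8/3$.

The batch estimator also falls behind in the setting of Theorem 4. Assume $(\mathrm L_\alpha)$ and fix a large $M$. With probability at least $cN^{1-\alpha/2}$, the $n$th source exceeds $\sqrt{MN}$ in modulus in some sample. Independently, $\mathrm{Tr}(P_*\hat R)\le2rL$ with probability at least $1/2$. On both events, the leading sample eigenvector $\hat v$ satisfies $|P_*\hat v|^2\le2rL^2/M\le1/2$. Hence
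$$\mathrm E\,D(\hat P_N)\ge cN^{1-\alpha/2}.$$
For tail indices between $8/3$ and $4$, the postulate is therefore true although the batch property that suggested it is false.

## 4 An example

Take $r=1$, $v_1=n^{-1/2}(1,\dots,1)^T$ and $B=I+v_1v_1^T$. The eigenvalues are $4,1,\dots,1$ and the subspace is spread. Let $\xi$ be a standardized Student variable with $\alpha$ degrees of freedom. The limit in (3.3) is $8\tau/(6+3\tau)$. Theorems 2 and 3 give the following table; no simulation is involved.

| $\alpha$ | Batch fails below | Adaptive threshold, up to $\log n$ | (3.3) holds for small $\tau$ |
|---|---|---|---|
| $7/2$ | $n^{4/3}$ | $n$ | yes |
| $3$ | $n^2$ | $n$ | yes |
| $8/3$ | $n^3$ | $n$ | no |
| $5/2$ | $n^4$ | $n^{3/2}$ | no |

## 5 Conclusion

For well-conditioned mixtures of i.i.d. sources with tail index between $2$ and $4$, Oja's algorithm needs polynomially fewer samples than batch estimation. In the two steady-state settings studied here, its Gaussian performance persists exactly under condition (T).

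The results concern exact orthonormalization and inputs that are independent in time. They do not cover the unnormalized SNL, SGA, GHA, WSA and OFA rules of [1]. A factor $\log n$ separates parts (a) and (b) of Theorem 2, and we have not determined the largest admissible $\tau_0$ in Theorem 3.

## A Proof of Theorem 1

Represent a $k$-dimensional subspace with orthonormal basis $W$ by the unit vector $q=w_1\wedge\dots\wedge w_k$. A matrix $G$ acts on it through $\wedge^kG$. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $v=v_1\wedge\dots\wedge v_r$.

For $k=r$, let $\cos P=|\langle v,q\rangle|$. This is the product of the cosines of the principal angles between $P$ and $P_*$, while $D(P)$ is twice the sum of their squared sines. Therefore
$$D(P)\le4r(1-\cos P),\qquad\Lambda_r-\mathrm{Tr}(RP)\ge\tfrac12\Delta\,D(P)\ge\Delta(1-\cos P).\tag{A.1}$$

**Lemma 1** *If the unit vector $q$ represents a projector $P$ of any rank $k$, then*
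$$|\wedge^kg\,q|\ge1,\qquad\mathrm E|\wedge^kg\,q|\le1+\gamma\,\mathrm{Tr}(RP)+k\gamma\varepsilon .$$

*Proof.* Put $y=W^Tx$ and $s=\gamma|x||y|$. Then
$$|\wedge^kg\,q|^2=\det(W^Tg^2W)=1+2\gamma|y|^2+s^2\le\big(1+\gamma|y|^2+h(s)\big)^2 .$$
Finally, $h(s)\le\sum_ih(\gamma|x||w_i^Tx|)$. ∎

Let the unit vector $q_0$ represent $P_0$, and define
$$q_t=(1+\gamma\Lambda_r)^{-t}\wedge^r\!G_t\,q_0,\qquad m_t=\langle v,q_t\rangle,\qquad\Psi_t=|q_t|-|m_t| .$$
We write $q_t^*$ and $m_t^*$ when $q_0=v$.

**Lemma 2** *If $\varepsilon$ and $\kappa$ are small enough, then for every start*
$$\mathrm E\Psi_t\le e^{-c\gamma t}+C\varepsilon\,\mathrm E|m_t|,\tag{A.2}$$
$$\mathrm E|m_t-m_0|\le C\kappa,\qquad\mathrm E|q_t|\le C.\tag{A.3}$$

*Proof.* Since $xx^T$ has rank one,
$$\wedge^rg\,q=q+\gamma\sum_iw_1\wedge\dots\wedge xx^Tw_i\wedge\dots\wedge w_r .$$
Taking expectations shows that $m_t$ is a martingale. The inner product of the sum with $v$ is at most $|P_*x|\sum_i|w_i^Tx|$ in modulus. Hence $\mathrm E_s|m_{s+1}-m_s|^p\le C\gamma^p|q_s|^p$.

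By Lemma 1, (A.1) and $\mathrm E_s|m_{s+1}|\ge|m_s|$,
$$\mathrm E_s\Psi_{s+1}\le\Psi_s+\frac{\gamma}{1+\gamma\Lambda_r}\big(r\varepsilon|q_s|-\Delta\Psi_s\big)\le(1-c\gamma)\Psi_s+r\gamma\varepsilon|m_s| .$$
As $\mathrm E|m_s|$ is nondecreasing, iteration gives (A.2). It also gives $\mathrm E|q_s|\le1+C\,\mathrm E|m_t|$ for $s\le t$.

Divide $[0,t]$ into at most $1+\gamma t$ blocks of length at most $\lceil1/\gamma\rceil$. By the first assertion of Lemma 1, within a block $|q_s|$ is at most $C$ times its value at the end of the block. Then (F1) gives
$$\mathrm E|m_t-m_0|\le C\gamma^{1-1/p}(1+\gamma t)\max_{s\le t}\mathrm E|q_s|\le C\kappa\,(1+\mathrm E|m_t|).$$
For small $\kappa$ this implies (A.3). ∎

We now prove the theorem. We may assume that $\kappa$ is small, since otherwise the statement is empty for large $C$.

The matrices $G_t^T$ and $G_t$ have the same law. For a random start, rotation invariance therefore shows that $|m_t|$ has the law of $|q_t^*|\cos P_0$, with independent factors.

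The variable $\cos^2P_0$ is a product of independent $\mathrm{Beta}(i/2,(n-r)/2)$ variables $\beta_i$, $1\le i\le r$ [19, Section 8.4]. Their densities give $\Pr(n\beta_1\le s^2)\le Cs$, and $\mathrm E(n\beta_i)^{-1/2}\le C$ for $i\ge2$. Thus
$$\mathrm E\cos P_0\le Cn^{-r/2},\qquad\Pr(\cos P_0\le2\delta n^{-r/2})\le C\delta .$$
By (A.3), $\Pr(|q_t^*|<1/2)\le C\kappa$ and $\mathrm E|m_t|\le Cn^{-r/2}$. By (A.2) and Markov's inequality, outside an event of probability $C(\delta+\kappa)$ we have
$$|m_t|\ge\delta n^{-r/2},\qquad\Psi_t\le\delta^{-1}\big(e^{-c\gamma t}+C\varepsilon n^{-r/2}\big).$$
Since $D(P_t)\le4r\Psi_t/|m_t|$, Theorem 1 is proved.

## B Proof of Theorem 2

Under $(\mathrm U_\alpha)$ we fix $p\in(1,\alpha/2)$. The moment assumption of Theorem 1 then holds, with a larger $L$, by (F2).

**Lemma 3** *Assume $(\mathrm U_\alpha)$. For each unit vector $a$ there are nonnegative variables $U$ and $V$ such that $|a^T\boldsymbol\xi|\,|\boldsymbol\xi|\le U+V$ and*
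$$\mathrm E(U^2/n)^p\le C,\qquad\mathrm E\,h(\gamma V)\le C\gamma^{\alpha/2}n^{1-\alpha/4}.$$
*Under (T), $\mathrm E\,h(\gamma V)=o(\gamma^{4/3}n^{1/3})$ as $\gamma\to0$, uniformly in $a$ and $n$.*

*Proof.* The $j$th coordinate of $(a^T\boldsymbol\xi)\boldsymbol\xi$ is $\xi_j\sum_{k\ne j}a_k\xi_k+a_j\xi_j^2$. Take
$$U^2=\sum_j\xi_j^2\Big(\sum_{k\ne j}a_k\xi_k\Big)^2,\qquad V^2=\sum_ja_j^2\xi_j^4 .$$
Each term of $U^2$ is bounded in $L^p$, by independence and (F2). Next,
$$\mathrm E\,h(s\xi^2)=\int_0^\infty h'(t)\Pr(\xi^2>t/s)\,dt\le Cs^{\alpha/2},\tag{B.1}$$
because $h'(t)t^{-\alpha/2}$ is integrable for $2<\alpha<4$. Under (T), dominated convergence improves the bound to $o(s^{4/3})$ as $s\to0$. To conclude, use $h(\gamma V)\le\sum_jh(\gamma|a_j|\xi_j^2)$ and $\sum_j|a_j|^{\alpha/2}\le n^{1-\alpha/4}$. ∎

**Part (a).** Lemma 3 gives
$$\varepsilon\le C\big(n\gamma+\gamma^{\alpha/2-1}n^{1-\alpha/4}\big).\tag{B.2}$$
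The chosen step satisfies $\gamma n^\theta\to0$, so $\varepsilon\to0$. At $t=N$ we also have $\kappa\to0$, and $n^{r/2}e^{-c\gamma N}\to0$ if $A$ is large. Theorem 1 applies.

**Part (b).** Let $P'$ be the successor of $P=WW^T$. For $i\le r$ put
$$a_i=|Pv_i|,\qquad a_i'=|P'v_i|,\qquad w_i=Pv_i/a_i,\qquad y=W^Tx,$$
with $w_i=0$ if $a_i=0$. An orthonormal basis for $P'$ is $gW(I+\beta yy^T)^{-1/2}$, where $\beta=2\gamma+\gamma^2|x|^2$. Multiply its transpose by $v_i$, and use the triangle inequality and $\beta\ge\gamma^2|x|^2$. This gives
$$a_i'\le a_i\Big(1-\frac{J_i}2\Big)+\min\Big(\gamma|y|,\frac1{|x|}\Big)|v_i^Tx|,\qquad J_i=\frac{\gamma^2|x|^2(w_i^Tx)^2}{1+\gamma^2|x|^2|y|^2}.\tag{B.3}$$
Put $\bar\gamma=\min(\gamma,n^{-1/2})$. Chebyshev's inequality for the number of sources with $|\xi_j|\ge1/2$ gives $\Pr(|x|^2<cn)\le C/n$. The last term in the bound on $a_i'$ therefore has mean at most $C\bar\gamma$.

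**Lemma 4** *Assume (2.2) and a spread subspace, with no tail condition. For each $\delta>0$ there are $K,c,C$ such that, whenever $a_i\ge\delta$,*
$$\Pr\big(J_i\ge c,\ |P_*x|\le Cn^{-1/2}|x|\big)\ge c\,n\Pr(|\xi|>s),\qquad s=Kn^{1/4}\bar\gamma^{-1/2}.$$

*Proof.* We have $\sum_j(w_i^Tb_j)(v_i^Tb_j)=\lambda_ia_i$, so $\sum_j|w_i^Tb_j|\ge c\sqrt n$. Also $\sum_j|Pb_j|^2\le rL$. By the Cauchy–Schwarz and Markov inequalities, at least $cn$ indices $j$ satisfy
$$|w_i^Tb_j|\ge cn^{-1/2},\qquad|Pb_j|\le Cn^{-1/2}.$$
For such an index, put $x^{(j)}=x-\xi_jb_j$ and consider the event
$$|\xi_j|>s,\qquad\max_{k\ne j}|\xi_k|\le s,\qquad|Px^{(j)}|+|P_*x^{(j)}|\le C_0 .$$
These events are disjoint. Since $s\ge K\sqrt n$, each has probability at least $\frac12\Pr(|\xi|>s)$ when $C_0$ and $K$ are large.

Take $K$ large relative to $C_0$. On the $j$th event, $|w_i^Tx|$ and $|y|$ are both of order $|\xi_j|/\sqrt n$. Moreover $|P_*x|\le C|\xi_j|/\sqrt n$ and $|x|\ge c|\xi_j|$. Hence $\gamma|x||w_i^Tx|\ge cK^2\ge1$, and so $J_i\ge c$. ∎

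Ordinary samples contribute too. By (F2) and the Paley–Zygmund inequality, for large $n$ the event
$$|w_i^Tx|\ge c,\qquad|y|\le C,\qquad|x|^2\ge cn$$
has probability at least $c$. On it, $J_i\ge cn\bar\gamma^2$. Together with Lemma 4 and $(\mathrm L_\alpha)$, this shows that for $a_i\ge\delta$,
$$\mathrm EJ_i\ge c_\delta\big(n\bar\gamma^2+n^{1-\alpha/4}\bar\gamma^{\alpha/2}\big).$$

Let $\bar a_t=\mathrm E|P_tv_i|$. Then $\bar a_0\le\sqrt{r/n}$, and always $\bar a_{t+1}\le\bar a_t+Cn^{-1/2}$. If $\bar a_t\ge2\delta$, then $\Pr(|P_tv_i|\ge\delta)\ge\delta$, and (B.3) gives
$$\bar a_{t+1}-\bar a_t\le C\bar\gamma-c_\delta\big(n\bar\gamma^2+n^{1-\alpha/4}\bar\gamma^{\alpha/2}\big)\le C_\delta n^{-\theta}.$$
The last inequality holds for every gain, since the middle expression is negative unless $\bar\gamma\le C_\delta n^{-\theta}$. Therefore
$$\bar a_N\le2\delta+Cn^{-1/2}+C_\delta Nn^{-\theta}.$$
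As $\delta$ is arbitrary and $D(P)=2\sum_{i\le r}(1-|Pv_i|^2)$, part (b) follows.

**Part (c).** In the $n\times N$ matrix of source values, choose $r$ diagonal blocks of size $\lfloor n/r\rfloor\times\lfloor N/r\rfloor$. Select an entry of largest modulus in each. Since $nN^{1-\alpha/2}\to\infty$, condition $(\mathrm L_\alpha)$ shows that these moduli, divided by $\sqrt N$, tend to infinity in probability.

The selected entries form the diagonal of an $r\times r$ submatrix. Its other entries lie outside the blocks, so they have the law of $\xi$. The $r$th singular value of the whole matrix, divided by $\sqrt N$, therefore tends to infinity in probability. So does the $r$th eigenvalue $\hat\lambda_r$ of $\hat R$. Finally,
$$\hat\lambda_r\,\mathrm{Tr}(P_*\hat P_N)\le\mathrm{Tr}(P_*\hat R),$$
and the right side has mean $\Lambda_r\le rL$. Hence $\mathrm{Tr}(P_*\hat P_N)\to0$ in probability, and Theorem 2 is proved.

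## C Proof of Theorem 3

We work in the eigenbasis of $R$. If $\cos P>0$, the range of $P$ is that of $\binom IX$ for a unique $(n-r)\times r$ matrix $X$. We index its rows by $j>r$, and note that $1+|X|^2\le\cos^{-2}P$. If $\cos P=0$, we set $|X|=\infty$.

Under (T), (B.2) gives $\varepsilon\le C(n\gamma+(n\gamma)^{1/3})$. This is as small as needed when $n\gamma\le\tau_0$ and $\tau_0$ is small.

### C.1 Recovery from an arbitrary state

**Lemma 5** *Assume (T), a bounded density and $n\gamma\le\tau_0$. Let $T=\lceil A\gamma^{-1}\log(1/\gamma)\rceil$, with $A$ a large constant. For each $M\ge2$, uniformly in $n$ and $P_0$,*
$$\Pr(|X_{T+r}|>M)\le C/M+o(1)\qquad(\gamma\to0).$$

*Proof.* Fix an $n\times r$ matrix $Y$ with orthonormal columns $y_i$. Let $s_k(P)$ be the product of the $k$ largest singular values of $Y^TW$, with $s_0=1$. We claim that for $k\le r$, uniformly in $Y$ and $P$,
$$\Pr\big(s_k(P')\ge\gamma^2s_{k-1}(P)\big)\to1.\tag{C.1}$$

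We may assume $s_{k-1}(P)>0$. Choose the bases so that $Y^TW=\mathrm{Diag}(\sigma_i)$, in decreasing order. The leading $k\times k$ minor of $Y^TgW$ equals
$$s_k(P)+\gamma s_{k-1}(P)\,x^TQx,$$
where $Q$ is the symmetric part of $y_kw_k^T+\sum_{i<k}(\sigma_k/\sigma_i)y_iw_i^T$. The spaces $\mathrm{span}(y_i,w_i)$ are mutually orthogonal. Hence $\|Q\|\ge1/2$, and $Q$ has rank at most $2r$.

By (F3) and (2.2), the projection of $x$ onto the range of $Q$ has a bounded density and a bounded second moment. On any line parallel to an eigenvector for $\pm\|Q\|$, the set $\{|x^TQx-b|\le2\gamma\}$ has length at most $C\sqrt\gamma$, whatever $b$ is. Restricting to a large ball shows that the probability of this set tends to $0$ uniformly.

Orthonormalization divides $s_k$ by at most $\|gW\|$. This is at most $2$ with probability tending to one, because $n\gamma^2\to0$. So (C.1) holds. After $r$ steps, $|\det(Y^TW_r)|\ge\gamma^{2r}$ with probability tending to one.

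Let $G$ be the product of the next $T$ matrices, and put $\mathcal G=(1+\gamma\Lambda_r)^{-T}\wedge^r\!G$. Let the unit vector $q$ represent $P_r$. Apply the preceding result, conditionally on $G$, to the subspace represented by $\mathcal G^Tv$. Using (A.3), we find that with probability tending to one,
$$|\mathcal Gq|\ge|\langle\mathcal G^Tv,q\rangle|\ge\gamma^{2r}/2,\qquad|\mathcal Gv|\ge1/2 .$$

Lemma 1, summed over a basis, gives $\mathrm E\|\wedge^kG\|\le n^k(1+\gamma\Lambda_k+k\gamma\varepsilon)^T$. Moreover,
$$\|\wedge^2(\wedge^rG)\|=\|\wedge^{r-1}G\|\,\|\wedge^{r+1}G\|,\qquad\Lambda_{r-1}+\Lambda_{r+1}=2\Lambda_r-\Delta .$$
By Markov's inequality, with probability at least $1-2\gamma$,
$$|\mathcal Gq\wedge\mathcal Gv|\le\gamma^{-2}n^{2r}e^{-c\gamma T}.$$
For large $A$, the angle between the lines of $\mathcal Gq$ and $\mathcal Gv$ thus tends to $0$ in probability. Finally, (A.3) gives $\Pr(|m_T^*|/|q_T^*|<2/M)\le C/M+o(1)$. ∎

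### C.2 Sufficiency

For symmetric $F$ define $\mathcal S(F)=F+\gamma(RF+FR)+\gamma^2\,\mathrm{Tr}(FR)\,R$.

**Lemma 6** *Assume (T) and $\gamma=\tau/n$. Fix $S>0$ and put $t=\lfloor S/\gamma\rfloor$. Uniformly over deterministic $a$, $b$ and symmetric $F$ with $|a|$, $|b|$ and $\|F\|$ bounded,*
$$(G_ta)^TF(G_tb)-a^T\mathcal S^t(F)\,b\to0\quad\text{in probability.}$$

*Proof.* Put $a_s=G_sa$, $b_s=G_sb$ and $F_s=\mathcal S^{t-s}(F)$. The norms $\|F_s\|$ are bounded, since $\|\mathcal S(F)\|\le(1+C\gamma)\|F\|$. By Lemma 1, $|a_s|$ and $|b_s|$ are nondecreasing and have bounded means. We may therefore stop the process when either exceeds a large constant, at an arbitrarily small cost in probability.

Expanding one step gives
$$a_{s+1}^TF_{s+1}b_{s+1}-a_s^TF_sb_s=\zeta_s+\varrho_s,$$
$$\varrho_s=\gamma^2(a_s^Tx)(b_s^Tx)\big(x^TF_{s+1}x-\mathrm{Tr}(F_{s+1}R)\big),$$
where $x=x_{s+1}$. Here $\zeta_s$ is a martingale difference with $\mathrm E_s|\zeta_s|^p\le C\gamma^p$. By (F1), $\mathrm E|\sum\zeta_s|^p\le Ct\gamma^p\to0$.

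Put $\omega=|x^TF_{s+1}x-\mathrm{Tr}(F_{s+1}R)|/(n+|\boldsymbol\xi|^2)$. This variable is bounded and tends to $0$ in probability, uniformly. Indeed, the off-diagonal part of the quadratic form in $\boldsymbol\xi$ has variance $O(n)$, and its centered diagonal part has $p$th absolute moment $O(n)$ by (F1).

By Lemma 3, $|\varrho_s|$ is at most a sum of two terms of the form
$$C\gamma^2n\,\omega\big((e^T\boldsymbol\xi)^2+U^2/n\big)+C\gamma^2V^2,$$
with $e$ a unit vector determined by the past. The bracket is bounded in $L^p$, so the first part has conditional mean $o(\gamma)$. For the second, $\mathrm E\min(1,\gamma^2V^2)\le\mathrm E\,h(\gamma V)=o(\gamma)$. Hence $\sum_s\mathrm E\min(1,|\varrho_s|)\to0$. ∎

Start the chain in a steady-state law, and take $\tau_0\le L^{-3}$. By Lemma 5, $|X_0|\le M$ outside an event of probability $C/M+o(1)$. Condition on such an $X_0$, and let $a$ and $b$ be columns $i$ and $k$ of $\binom I{X_0}$.

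For diagonal $F$ we have $a^T\mathcal S^s(F)b=\sum_jF_{jj}d_j(s)$, where
$$d_j(0)=a_jb_j,\qquad d_j(s+1)=(1+2\gamma\lambda_j)d_j(s)+\gamma^2\lambda_j\sum_l\lambda_ld_l(s).$$
For fixed $S$ and $M$, the $\ell^1$ norm of $d(s)$ is bounded for $s\le t$. Hence, for $j\le r$,
$$d_j(s)=1_{i=k=j}\,(1+2\gamma\lambda_i)^s+O(\gamma).$$
Substitute this into the equations for $j>r$. Dropping the $O(\gamma)$ terms changes their solution by $O(\gamma)$ in $\ell^1$. The resulting system has the particular solution $1_{i=k}(1+2\gamma\lambda_i)^s\sigma_{ij}$, where
$$\sigma_{ij}=\frac{\gamma\lambda_i\lambda_j}{2(\lambda_i-\lambda_j)}\Big(1-\gamma\sum_{l>r}\frac{\lambda_l^2}{2(\lambda_i-\lambda_l)}\Big)^{-1}.$$
Its homogeneous solutions grow in $\ell^1$ by a factor of at most $1+\gamma(2\lambda_{r+1}+\Delta)$ per step.

Put $\rho_i=\sum_{j>r}\sigma_{ij}$ and $Z=G_t\binom I{X_0}\mathrm{Diag}(e^{-\lambda_iS})$. Lemma 6 now gives, up to terms that vanish in probability,
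$$Z^TP_*Z=I,\qquad Z^T(I-P_*)Z=\mathrm{Diag}(\rho_i)+O(M^2e^{-\Delta S}).$$
The variable
$$D(P_t)=2\,\mathrm{Tr}\big[(Z^TZ)^{-1}Z^T(I-P_*)Z\big]$$
has the steady-state distribution of the error. Let $n\to\infty$, then $S\to\infty$, then $M\to\infty$. We obtain $D(P)-2\sum_i\rho_i/(1+\rho_i)\to0$ in probability. Direct simplification gives
$$2\sum_i\frac{\rho_i}{1+\rho_i}=\frac{\gamma\,\mathrm{Tr}(C_P)}{1+\frac\gamma2\sum_{j>r}\lambda_j}.$$
Since $\gamma\Lambda_r\to0$, part (a) follows.

### C.3 Necessity

**Lemma 7** *Let the chain be stationary, and suppose that $\mathrm E[(f(P_0)-f(P_1))_+\mid P_0]\le C_1\gamma$. For $s_1<s_2$,*
$$\Pr(f(P_0)>s_1)\ge\frac{s_2-s_1}{4C_1\gamma}\,\Pr\big(f(P_0)\le s_1,\ f(P_1)\ge s_2\big).$$

*Proof.* Let $k=\lfloor(s_2-s_1)/(2C_1\gamma)\rfloor$. From a state with $f\ge s_2$, Markov's inequality shows that $f$ stays above $s_1$ for $k$ steps with probability at least $1/2$. For $0\le l\le k$, consider the event that $f(P_{-l-1})\le s_1$, that $f(P_{-l})\ge s_2$, and that $f>s_1$ from then until time $0$. These events are disjoint. Sum their probabilities. ∎

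Let $D_n$ be the deterministic term in (3.3), and choose $\tau_0$ so that $D_n\le1/2$. Suppose that (3.3) holds and (T) fails.

If $D(P)\le1$, then $a_1^2\ge1/2$. On the event of Lemma 4, inequality (B.3) shows that $a_1$ decreases by a fixed amount, while no $a_i$ increases by more than $Cn^{-1/2}$. For large $n$, this gives $D(P')\ge D(P)+c_1$ with a fixed $c_1\in(0,1)$.

Here $s=K\tau^{-1/2}n^{3/4}$. Since (T) fails, $n\Pr(|\xi|>s)\ge c\gamma$ for infinitely many $n$. For those $n$, when large,
$$\Pr\big(D(P_0)\le D_n+c_1/3,\ D(P_1)\ge D_n+2c_1/3\big)\ge c\gamma .$$
By (B.3), Lemma 7 applies to $f=D$. It gives $\Pr(D(P)>D_n+c_1/3)\ge c$, which contradicts (3.3). Theorem 3 is proved.

## D Proof of Theorem 4

Constants may now depend on $n$. Split $x$, in the eigenbasis, into its first $r$ coordinates $u$ and its other coordinates $z$. These two vectors are independent. By the Sherman–Morrison formula, (2.1) reads
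$$X'=X+\frac{\gamma\mathcal N}{d},\qquad\mathcal N=(z-Xu)(u+X^Tz)^T,\qquad d=1+\gamma|u|^2+\gamma z^TXu .$$
We have
$$(\mathrm E\,\mathcal N)_{ji}=-(\lambda_i-\lambda_j)X_{ji},\qquad|\mathcal N-zu^T|\le C|X|(1+|X|)|x|^2,\qquad|P'-P|\le C\gamma|x|^2 .$$
The entries $z_ju_i$ are uncorrelated, with variances $\lambda_i\lambda_j$. Define
$$\mathcal A\phi=-\sum_{i\le r<j}(\lambda_i-\lambda_j)X_{ji}\,\partial_{ji}\phi,\qquad\mathcal B\phi=\frac12\sum_{i\le r<j}\lambda_i\lambda_j\,\partial_{ji}^2\phi .$$

### D.1 Sufficiency

Assume (T). Then $\mathrm E(|u||z|)^{5/2}<\infty$. As in (B.1), $\mathrm E\,h(s|x|^2)=o(s^{4/3})$ as $s\to0$.

Put $K=\gamma^{-1/20}$ and $\mathcal E=\{K\gamma|u||z|\le1/2\}$. Then
$$\Pr(\mathcal E^c)\le C(K\gamma)^{5/2}=o(\gamma^2/K).\tag{D.1}$$
For $|X|\le K$, let $H=X'-X$ on $\mathcal E$ and $H=0$ elsewhere.

**Lemma 8** *Let $\phi$ have bounded derivatives of orders one to three, with $\nabla\phi(0)=0$. Put $\mu=\gamma+h(|X|)$. Uniformly for $|X|\le K$,*
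$$\mathrm E\,\phi(X+H)-\phi(X)=\gamma\,\mathcal A\phi(X)+\gamma^2\,\mathcal B\phi(0)+o(\gamma\mu).$$

*Proof.* Let $\eta=\min(1,K\gamma|x|^2)$. On $\mathcal E$ we have $d\ge1/2$, and off $\mathcal E$ we have $\eta=1$. Thus $H=\vartheta\gamma\mathcal N$ with $|\vartheta-1|\le3\eta$. Moreover,
$$\mathrm E\eta^2\le C(K\gamma)^{4/3}=o(\gamma),\qquad K\,\mathrm E\big(\eta|x|^2\big)\le CK(K\gamma)^{1/3}=o(1).$$
Since $|\nabla\phi(X)|\le C\min(1,|X|)$, the Cauchy–Schwarz inequality gives
$$\big|\mathrm E\langle\nabla\phi(X),H\rangle-\gamma\mathcal A\phi(X)\big|\le o(\gamma)\min(1,|X|)\big(\sqrt\gamma+|X|\big)=o(\gamma\mu).$$

Next write $H=H_0+H_1$ with $H_0=\gamma zu^T$. Then
$$|H_1|\le3\gamma\eta|u||z|+C\gamma|X|(1+|X|)|x|^2,$$
and hence
$$\mathrm E\,h(|H_1|)\le o(\gamma^2)+o(1)\big(\gamma|X|(1+|X|)\big)^{4/3}=o(\gamma\mu).\tag{D.2}$$
For $|X|\le1$, the last step uses $\gamma^{1/3}|X|^{4/3}\le\gamma+|X|^2$. For $|X|>1$, it uses $\gamma^{1/3}K^{8/3}\le1$.

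The remainder $Q(H)=\phi(X+H)-\phi(X)-\langle\nabla\phi(X),H\rangle$ satisfies
$$|Q(H_0+H_1)-Q(H_0)|\le Ch(|H_1|)+C|H_0|\min(1,|H_1|).$$
By (D.2) and Cauchy–Schwarz, the right side has mean $o(\gamma\mu)$. Finally, Taylor's formula and dominated convergence give
$$\mathrm E\,Q(H_0)=\gamma^2\mathcal B\phi(0)+o(\gamma^2)+O\big(\gamma^2\min(1,|X|)\big),$$
and both errors are $o(\gamma\mu)$. ∎

*A first bound.* Apply the lemma to $\phi_0=(1+|X|^2)^{1/2}-1$. This function is comparable to $h(|X|)$, and $\mathcal A\phi_0\le-c\,h(|X|)$. Let $\Phi$ equal $\phi_0$ on $\{|X|\le K\}$ and $(1+K^2)^{1/2}-1$ elsewhere. By (D.1), at every state,
$$\mathrm E[\Phi(P')-\Phi(P)\mid P]\le-c\gamma\,h(|X|)1_{|X|\le K}+C\gamma^2.\tag{D.3}$$
In the steady state, it follows that
$$\mathrm E\big[h(|X|)1_{|X|\le K}\big]\le C\gamma.\tag{D.4}$$
Let $T'=T+r$, with $T$ as in Lemma 5. That lemma, stationarity and (D.3)–(D.4) give in turn
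$$\begin{aligned}\tfrac12\Pr(|X_0|>K)&\le\Pr(|X_0|>K,\ |X_{T'}|\le K)\\&=\Pr(|X_0|\le K,\ |X_{T'}|>K)\le\frac{C(\gamma+\gamma^2T')}{K}=o(\gamma).\end{aligned}\tag{D.5}$$

*The constant.* As a function of $X$, the error is $D(X)=2\,\mathrm{Tr}[X^TX(I+X^TX)^{-1}]$. Define
$$\mathcal U(X)=\int_0^\infty D(X(s))\,ds,\qquad X_{ji}(s)=e^{-(\lambda_i-\lambda_j)s}X_{ji}.$$
This function is smooth, $\mathcal A\,\mathcal U=-D$, and $0\le\mathcal U\le C\log(2+|X|)$. Its quadratic part at $0$ is $\sum X_{ji}^2/(\lambda_i-\lambda_j)$, so $\mathcal B\,\mathcal U(0)=\mathrm{Tr}(C_P)$.

Fix $M\ge2$ and put $\phi=\mathcal U\,\chi(|X|/M)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Extended by zero, $\phi$ is a smooth function of $P$. Its mean increment is therefore $O(\gamma)$ at every state. By (D.5), the states with $|X|>K$ contribute $o(\gamma^2)$ to its steady-state mean increment, which is zero. Lemma 8, (D.1) and (D.4) then give
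$$-\mathrm E\,\mathcal A\phi=\gamma\,\mathrm{Tr}(C_P)+o(\gamma).$$
Now $|D+\mathcal A\phi|\le C(\log M)1_{|X|\ge M}$. By (D.4) and (D.5), $\Pr(|X|\ge M)\le C\gamma/M+o(\gamma)$. Letting $\gamma\to0$ and then $M\to\infty$ proves (3.1).

### D.2 Necessity

Suppose that (3.1) holds and (T) fails. Choose a sequence $\gamma\to0$ along which
$$\Pr(|\xi|>\gamma^{-3/4})\ge c\gamma^2.\tag{D.6}$$
By (3.1), $\Xi=X/\sqrt\gamma$ is tight. Passing to a subsequence, it converges in law to some $\Xi_\infty$ with a finite second moment.

We first compute that moment. Since $|x|^2$ and $|u|^2|z|^2$ are integrable, we can let $\epsilon\to0$ so slowly that
$$\mathcal F=\{\gamma|x|^2\le\epsilon,\ \sqrt\gamma\,|u||z|\le\epsilon\}$$
satisfies $\Pr(\mathcal F^c)=o(\gamma)$.

Let $\psi$ be smooth with compact support. On $\mathcal F$ we have $|P'-P|\le C\epsilon$, and $|\Xi'-\Xi|\le C\epsilon(1+|\Xi|)$ if $|X|\le1$. Hence $\psi(\Xi')=\psi(\Xi)=0$ on $\mathcal F$ unless $\Xi$ lies in a fixed ball. In that ball,
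$$1_{\mathcal F}(\Xi'-\Xi)=\vartheta\sqrt\gamma\,\mathcal N,\qquad\sqrt\gamma\,\mathcal N=\sqrt\gamma\,zu^T+O(\gamma|x|^2),$$
where $\vartheta=1_{\mathcal F}/d$ is bounded and $\mathrm E(\vartheta-1)^2=o(\gamma)$. This increment has size $O(\epsilon)$ and mean $\sqrt\gamma\,\mathrm E\,\mathcal N+o(\gamma)$. Its second moments are those of $\sqrt\gamma\,zu^T$, up to $o(\gamma)$.

Taylor's formula and stationarity now give $\mathrm E(\mathcal A+\mathcal B)\psi(\Xi_\infty)=0$. By truncation and dominated convergence, this extends to quadratic $\psi$. Therefore
$$\mathrm E\,\Xi_{\infty,ji}^2=\frac{\lambda_i\lambda_j}{2(\lambda_i-\lambda_j)}.\tag{D.7}$$
Thus $D(P)/\gamma$ converges in law to $2|\Xi_\infty|^2$, whose mean is $\mathrm{Tr}(C_P)$. By (3.1) the means also converge, so $D(P)/\gamma$ is uniformly integrable. In particular,
$$\Pr(D(P)>\delta)=o(\gamma)\quad\text{for every }\delta>0.\tag{D.8}$$

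Take $j=r+1$ and $f(P)=|Pv_j|$. By (D.7), the event $c\sqrt\gamma\le f(P)\le C\sqrt\gamma$ has probability at least $c$. On it, the range of $P$ contains a unit vector $w$ with $w_j\ge c\sqrt\gamma$.

By (D.6), with probability at least $c\gamma^2$ the next input has $|\xi_j|>\gamma^{-3/4}$ and all its other sources bounded by a constant. Then $y=w^Tx=w_jx_j(1+o(1))$, and so $\gamma yx_j\ge c$. Consequently,
$$f(P')\ge\frac{w_j+\gamma yx_j}{|w+\gamma yx|}\ge\frac{\gamma yx_j}{1+2\gamma yx_j}\ge c_2>0 .$$
Lemma 7, with thresholds $c_2/2$ and $c_2$, gives $\Pr(f(P)>c_2/2)\ge c\gamma$. Since $D\ge2f^2$, this contradicts (D.8). Theorem 4 is proved.
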